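# Limit laws of the likelihood ratio in binary regression with finite VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukumizu and Hagiwara showed that the likelihood ratio test statistic (LRTS) of binary regression is $O_p(\log n)$ if the regressor class has finite VC-dimension and the true regressor is bounded away from 0 and 1. We study how far this bound can be refined to a limit theorem when the class contains the true regressor. Under their assumptions, no such refinement exists: for a single class of VC-dimension at most $d$, every law on $[0,d]$ is a subsequential limit of the LRTS divided by $\log n$. If all the regressors are uniformly bounded away from 0 and 1, the variance is $O(\log n)$. The possible limit laws on the scale $\sqrt{\log n}$ are then exactly those of convex Lipschitz functions of a normal variable, and we obtain the sharp bound on the Lipschitz constant.

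## 1 Introduction

A likelihood ratio test is calibrated by the large-sample distribution of its statistic. In regular models this is a chi-square distribution (Wilks 1938). Without identifiability, the LRTS may diverge. Its order is $\log\log n$ for one change point (Csörgő and Horváth 1997) and for a two-component normal mixture (Liu and Shao 2004), and $\log n$ for a change on an unknown interval (Siegmund and Venkatraman 1995). In each of these examples, subtracting a deterministic sequence leaves a Gumbel limit.

For binary regression, Fukumizu and Hagiwara (2002) prove a general $O_p(\log n)$ bound. They assume only that the class has finite VC-dimension and that the true regressor is bounded away from 0 and 1. Multilayer perceptrons attain this order (Fukumizu 2003). More recently, Chardon et al. (2026) have determined the worst-case quantiles for logistic regression up to constant factors. These results concern the size of the LRTS. They leave open whether it concentrates and which limit laws it can have.

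This paper answers these questions on the scales $\log n$ and $\sqrt{\log n}$. The answer depends on regressors that come polynomially close to 0 or 1, which Fukumizu and Hagiwara treat separately in their proof. We show that such regressors can make the LRTS random at leading order, with any subsequential limit law on $[0,d]$. For uniformly bounded classes, the fluctuation has order at most $\sqrt{\log n}$, and we characterize the limit laws on that scale. We know of no earlier characterization of this kind.

The examples add a common random term to a concentrated maximum, as happens for equally correlated normal variables (Berman 1962). Combining many examples along sparse sample sizes is the idea of the universal laws of Doeblin (1940).

The converse is harder. For a Gaussian supremum, convexity follows from the inequality of Ehrhard (1983). However, Gaussian couplings for empirical processes (Chernozhukov et al. 2016) have an error bound of order at least $\log n$ here. Indeed, even the coefficient of $\log n$ can differ from its Gaussian value (Erdős and Rényi 1970). We show that the fluctuation nevertheless depends, up to a small error, on finitely many asymptotically normal statistics, and that it is convex in them. Hypercontractivity enters as in Talagrand (1994) and Chatterjee (2014).

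Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems.

## 2 Main theorems

A *model* consists of a probability space $(\mathcal X,\mathfrak B,Q)$, a countable class $\mathcal F$ of measurable functions from $\mathcal X$ to $(0,1)$, and a true regressor $p_0\in\mathcal F$. Countability serves only to ensure measurability. We write $\dim_{VC}\mathcal F$ for the VC-dimension of the subgraphs $\{(x,y)\mid y\le p(x)\}$.

The observations $\zeta_i=(X_i,Y_i)$ are i.i.d. with law $P_0$, under which $X_i\sim Q$ and $\mathrm{Prob}(Y_i=1\mid X_i)=p_0(X_i)$. The LRTS is
$$\Lambda_n=\sup_{p\in\mathcal F}L_n(p),\qquad L_n(p)=\sum_{i=1}^n\ell_p(\zeta_i),$$
where
$$\ell_p(x,y)=y\log\frac{p(x)}{p_0(x)}+(1-y)\log\frac{1-p(x)}{1-p_0(x)}.$$
Throughout, $d\ge1$ is an integer, $0<\delta<1/2$, and $Z$ is standard normal with distribution function $\Phi$.

**Theorem 1.** *(i) If $\dim_{VC}\mathcal F\le d$, the laws of $\Lambda_n/\log n$ are tight, and all their limit points are supported in $[0,d]$.*

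*(ii) There is a model with $p_0\equiv1/2$ and $\dim_{VC}\mathcal F\le d$ for which every law on $[0,d]$ is a limit point.*

*(iii) For $0<c<d$, there is a model with $p_0\equiv1/2$ and $\dim_{VC}\mathcal F\le d$ for which the whole sequence $\Lambda_n/\log n$ converges in law to $c\{1-(1-\sqrt{\mathcal E})_+^2\}$, where $\mathcal E$ is standard exponential.*

The models in (ii) and (iii) satisfy the assumptions of Fukumizu and Hagiwara (2002).

Call a model *$\delta$-bounded* if $\delta\le p\le1-\delta$ for all $p\in\mathcal F$. Define
$$D(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad V(a,b)=a\log^2\frac ab+(1-a)\log^2\frac{1-a}{1-b},$$
$$\kappa_\delta=\sup\{V(a,b)/D(a,b)\mid a,b\in[\delta,1-\delta],\ a\ne b\}.$$
Letting $b\to a$ gives $\kappa_\delta\ge2$. The inequality $u^2\le(2+|u|)(e^u-1-u)$ gives $\kappa_\delta\le2+\log\frac{1-\delta}{\delta}$.

Let $\mathcal C(s)$ be the set of laws of $\psi(Z)$, where $\psi:\mathbb R\to\mathbb R$ is convex, nondecreasing and $s$-Lipschitz. Put
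$$\xi_n=(\Lambda_n-\mathbb E\Lambda_n)/\sqrt{\log n}.$$
We call $(c,\mu)$ a *limit pair* if, along some subsequence, $\mathbb E\Lambda_n/\log n\to c$ and $\xi_n$ converges in law to $\mu$.

**Theorem 2.** *For a $\delta$-bounded model with $\dim_{VC}\mathcal F\le d$, we have $\mathrm{Var}\,\Lambda_n=O(\log n)$. For every limit pair $(c,\mu)$, the law $\mu$ has mean zero, $0\le c\le d$, and*
$$\mu\in\mathcal C\big(\sqrt{\kappa_\delta(d-c)}\big).\tag{1}$$

**Theorem 3.** *(i) Let $s>0$ and $d>2s^2$, and let $\mu\in\mathcal C(s)$ have mean zero. There is a $\delta$-bounded model with $\dim_{VC}\mathcal F\le d$ for which the whole sequence $\xi_n$ converges in law to $\mu$.*

*(ii) For every $d$ and $\delta$, there is a single $\delta$-bounded model with $\dim_{VC}\mathcal F\le d$ that has the following limit pairs for all $0\le c\le d$:*

- *$(c,\mu)$ for every $\mu\in\mathcal C(\sqrt{2(d-c)})$ with mean zero;*
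- *$(c,N(0,s^2))$ for every $s^2\le\kappa_\delta(d-c)$.*

Thus the limit laws of $\xi_n$ in $\delta$-bounded models of finite VC-dimension are exactly the centered laws in $\bigcup_s\mathcal C(s)$. For example, $|Z|-\mathbb E|Z|$ occurs, while its negative and the uniform laws do not. The constant in eq.(1) is optimal for all $c$, $d$ and $\delta$. In particular, a $\delta$-bounded model with the largest possible mean, $(d+o(1))\log n$, has fluctuation $o_p(\sqrt{\log n})$.

For fixed $d$ and $\delta$, we do not determine which non-normal laws occur between the constants $2$ and $\kappa_\delta$.

## 3 Preliminary lemmas

The letter $C$ denotes constants that do not depend on $n$.

A *monotone image* of $\mathcal F$ is a class $\{\iota\mapsto\varphi_\iota(p(x_\iota))\mid p\in\mathcal F\}$ on any index set, where $x_\iota\in\mathcal X$ and each $\varphi_\iota$ is nondecreasing or nonincreasing. Its VC-dimension is at most that of $\mathcal F$. Indeed, on a finite subclass, each condition $y\le\varphi_\iota(p(x_\iota))$ is equivalent to a condition $y'\le p(x_\iota)$ or to its negation.

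The first lemma bounds the sum of Shtarkov (1987). For logistic regression it is in Chardon et al. (2026, Lemma 2.2).

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent Bernoulli variables with means $p_0(i)\in(0,1)$. For a countable class $\mathcal G$ of functions from $\{1,\dots,n\}$ to $(0,1)$ with $\dim_{VC}\mathcal G\le d$,*
$$\mathbb E\exp\Big(\sup_{p\in\mathcal G}L_n(p)\Big)\le(n+1)^d.$$

*Proof.* Let $U_i$ be independent and uniform on $(0,1)$. The left side equals
$$\sum_{y\in\{0,1\}^n}\sup_{p}\mathrm{Prob}\big(1\{U_i\le p(i)\}=y_i\text{ for all }i\big).$$
This is at most the expected number of patterns that the subgraphs cut on the points $(i,U_i)$. Sauer's lemma bounds that number by $(n+1)^d$. $\square$

**Lemma 5.** *Consider a finite $\delta$-bounded model with $\dim_{VC}\mathcal F\le d$, and let $\hat p$ maximize $L_n$. For $n\ge2$, the quantities $\mathbb E\sum_i\ell_{\hat p}(\zeta_i)^2$, $n\mathbb E[P_0\ell_{\hat p}^2]$ and $\mathrm{Var}\,\Lambda_n$ are at most $C\log n$, where $C$ depends only on $d$ and $\delta$.*

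*Proof.* For $\bar p=(p+p_0)/2$, we have $2\ell_{\bar p}-\ell_p=2\log\cosh(\ell_p/2)\ge\ell_p^2/C$. Since $L_n(\hat p)\ge0$, it follows that $\sum_i\ell_{\hat p}(\zeta_i)^2\le2C\max_pL_n(\bar p)$. Lemma 4 and Jensen's inequality give the first bound.

Let $g$ range over a $[0,1]$-valued monotone image of $\mathcal F$, and let $\epsilon_i$ be independent signs. Write $g'-2g=\frac32(g'-g)-\frac12(g'+g)$, where $g'$ is the value at a ghost observation. The usual symmetrization gives
$$\begin{aligned}\mathbb E\max_g\Big\{nP_0g-2\sum_ig(\zeta_i)\Big\}&\le\mathbb E\max_g\sum_i(3\epsilon_i-1)g(\zeta_i)\\&\le12\,\mathbb E\max_g\sum_i\log\Big(1+\frac{\epsilon_ig(\zeta_i)}4\Big).\end{aligned}$$
By Lemma 4 with true means $1/2$, this is at most $12d\log(n+1)$. Taking $g=(\ell_p)_\pm^2/\log^2(1/\delta)$ proves the second bound.

Replacing $\zeta_i$ by an independent copy $\zeta_i'$ decreases $\Lambda_n$ by at most $\ell_{\hat p}(\zeta_i)-\ell_{\hat p}(\zeta_i')$. The Efron–Stein inequality now gives the third bound. $\square$

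**Lemma 6.** *The set $\mathcal C(s)$ is weakly closed. If $W\sim N(0,I_k)$ and $g$ is convex and $s$-Lipschitz on $\mathbb R^k$, the law of $g(W)$ belongs to $\mathcal C(s)$.*

*Proof.* Along a weakly convergent sequence the medians $\psi(0)$ are bounded, so closedness follows from the Arzelà–Ascoli theorem.

Put $\psi(z)=\inf\{t\mid\mathrm{Prob}(g(W)\le t)\ge\Phi(z)\}$, so that $\psi(Z)$ has the law of $g(W)$. Ehrhard (1983) proves that $A\mapsto\Phi^{-1}(\mathrm{Prob}(W\in A))$ is concave under Minkowski averages of convex sets. Applied to the sets $\{g\le\psi(z)\}$, this shows that $\psi$ is convex. By Gaussian isoperimetry (Borell 1975), passing to an $r$-neighborhood increases the same functional by at least $r$. Hence $\psi(z+r)\le\psi(z)+sr$. $\square$

The next lemma is the main step. For each $n$, let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates in finite probability spaces $\Omega_i$, all of whose points have mass at least a fixed $\beta>0$. For functions $t=(t_i(z))$ on $\{(i,z)\mid z\in\Omega_i\}$, write $\bar t_i$ for the mean of $t_i$ on $\Omega_i$, and put
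$$t_i^\circ=t_i-\bar t_i,\qquad\langle t,h\rangle=\sum_i\overline{t_ih_i},\qquad\|t\|^2=\langle t,t\rangle,\qquad S(t)=\sum_it_i^\circ(\omega_i).$$
For a vector $w$, let $|w|$ be its Euclidean norm. We use two standard facts.

First, let $\mathcal G$ be a finite class with $\dim_{VC}\mathcal G\le d$ and $|g_i(z)|\le w_i$. For $0<\varepsilon<1$, its $\varepsilon|w|$-separated subsets have at most $C_d\varepsilon^{-2d}$ elements, and
$$\mathbb E\max_{g\in\mathcal G}|S(g)|\le C_d|w|.\tag{2}$$
See van der Vaart and Wellner (1996), Theorem 2.6.7, Lemma 2.3.6 and Corollary 2.2.8.

Second, let $U^{=j}$ be the degree $j$ part of the Hoeffding decomposition of a function $U(\omega)$, and let $U^{\le J}=\sum_{j\le J}U^{=j}$. On functions of degree at most $J$, the $L^4$ norm is at most $C_{J,\beta}$ times the $L^2$ norm (O'Donnell 2014, Chapter 10). Duality and Hölder's inequality give
$$\|U^{\le J}\|_{L^2}^2\le C_{J,\beta}^2\|U\|_{L^{4/3}}^2\le C_{J,\beta}^2\|U\|_{L^1}\|U\|_{L^2}.\tag{3}$$

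**Lemma 7.** *For each $n$ in an infinite set, let $T$ be a finite class with $\dim_{VC}T\le d$ and $\max_{t\in T}\|t\|_\infty\le\tau_n\to0$. Let*
$$f(\omega)=\max_{t\in T}\{S(t)+b_t\}$$
*with real constants $b_t$, and let $\hat t=\hat t(\omega)$ be a maximizer. Assume that $\mathbb Ef^2$ and $\mathbb E\|\hat t\|^2$ are bounded. Assume also that*
$$|\langle\hat t,h\rangle|\le s+o_p(1)\tag{4}$$
*for every deterministic sequence $h$ with $\|h\|=1$. Then every limit law of $f$ belongs to $\mathcal C(s)$.*

The VC assumption cannot be omitted. Take uniform signs $\omega_1,\dots,\omega_m$ with $m$ even. The maximum of $m^{-1/2}\sum_i(z_i\omega_i-1)$ over balanced sign vectors $z$ is $-m^{-1/2}|\sum_i\omega_i|$, which converges in law to $-|Z|$.

*Proof.* We may assume that $f$ converges in law. Fix $\varepsilon>0$.

**a) The discrete gradient.** Let $\omega^{i,z}$ be $\omega$ with $\omega_i$ replaced by $z$. Let $(\nabla f)_i$ be the centered version of $z\mapsto f(\omega^{i,z})$. Put $v_i^2=\mathbb E\|\hat t_i\|_\infty^2$, so that $|v|^2\le\mathbb E\|\hat t\|^2/\beta\le C$. By the definition of $f$,
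$$R_i(z):=f(\omega^{i,z})-f(\omega)-\hat t_i(z)+\hat t_i(\omega_i)\ge0.$$

Draw $z$ from $\Omega_i$ independently of $\omega$. Then $f(\omega)-f(\omega^{i,z})$ has a symmetric law and is at most $2\|\hat t_i\|_\infty$. Its mean is therefore zero, and its second moment is at most $8v_i^2$. Hence
$$\sum_jj\|f^{=j}\|_{L^2}^2=\mathbb E\|\nabla f\|^2\le C,$$
and we can fix $J$, independently of $n$, with $\|f-f^{\le J}\|_{L^2}\le\varepsilon$. Applying eq.(2) to the class $\{vt\mid t\in T\}$, where $(vt)_i=v_it_i$, we also obtain
$$\sum_iv_i\mathbb E|R_i(z)|=\mathbb ES(v\hat t)\le C\tau_n.\tag{5}$$

Let $t_i^K$ be $t_i$ clipped to $[-Kv_i,Kv_i]$, and put $r=\nabla f-(\hat t^K)^\circ$. Then $r_i=(R_i+\hat t_i-\hat t_i^K)^\circ$ and $\mathbb E\|\hat t_i-\hat t_i^K\|_\infty\le v_i/K$. Moreover, $\|r_i(z)\|_{L^2}\le Cv_i$ for each fixed $z$, with $C$ independent of $K$. Eqs.(3) and (5) give
$$\mathbb E\|r^{\le J}\|^2\le C_J\sum_iv_i\mathbb E|r_i(z)|\le C_J'(\tau_n+1/K).\tag{6}$$
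Fix $K$ so that this is at most $\varepsilon^2$ for large $n$.

**b) Reduction to finitely many sums.** Choose elements of $\{(t^K)^\circ\mid t\in T\}$ successively, each at distance more than $\varepsilon$ from the span of its predecessors, until this is impossible. The class $\{t^K\}$ is a monotone image of $T$ with envelope $Kv$, and centering is a contraction. The number $k$ of steps is therefore bounded, and we pass to a subsequence on which it is constant.

The chosen elements have bounded norms and sup norms at most $2\tau_n$. The Gram–Schmidt procedure thus gives centered orthonormal functions $e^1,\dots,e^k$ with $\|e^l\|_\infty\to0$. Let $\Pi$ be the projection onto their span, and let $\Pi^\perp=\mathrm{Id}-\Pi$. By the choice of the span and eq.(6),
$$\mathbb E\|\Pi^\perp(\nabla f)^{\le J}\|^2\le4\varepsilon^2.\tag{7}$$

Let $H$ be the space of functions $t$ with $t=t^\circ$. For $A\in H^{\otimes j}$, put
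$$I_j(A)=\sum_{i_1,\dots,i_j\text{ distinct}}A\big((i_1,\omega_{i_1}),\dots,(i_j,\omega_{i_j})\big).$$
Then $\mathbb EI_j(A)^2\le j!\|A\|^2$. Equality holds if $A$ is symmetric and vanishes whenever two of the indices $i_l$ coincide. Write $f^{=j}=I_j(A_j)$ with $A_j$ of this kind. Since $(\nabla f)^{=j-1}=j(\mathrm{Id}\otimes I_{j-1})A_j$, we have
$$\mathbb EI_j(A_j-\Pi^{\otimes j}A_j)^2\le j!\,j\,\|(\Pi^\perp\otimes\mathrm{Id})A_j\|^2=\mathbb E\|\Pi^\perp(\nabla f)^{=j-1}\|^2.$$
Different degrees are orthogonal, so eq.(7) yields
$$\Big\|f-\mathbb Ef-\sum_{j=1}^JI_j(\Pi^{\otimes j}A_j)\Big\|_{L^2}\le3\varepsilon.\tag{8}$$

Put $W_n=(S(e^1),\dots,S(e^k))$. By Lindeberg's theorem, $W_n$ converges in law to $N(0,I_k)$. By inclusion–exclusion, $I_j(e^{l_1}\otimes\dots\otimes e^{l_j})$ is a fixed polynomial in the sums
$$\sum_i\prod_{a\in B}e_i^{l_a}(\omega_i),\qquad\emptyset\ne B\subset\{1,\dots,j\}.$$
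For $|B|=1$ these sums are coordinates of $W_n$. Since $\|e^l\|_\infty\to0$, they converge in probability to 0 or 1 for $|B|=2$, and to 0 for $|B|\ge3$.

The mean $\mathbb Ef$ and the coefficients of $\Pi^{\otimes j}A_j$ are bounded. Take a subsequence along which they converge and $(f,W_n)$ converges in law to some $(\xi,W)$. By eq.(8) and Fatou's lemma, $\xi$ is within $3\varepsilon$ in $L^2$ of a polynomial in $W$. Therefore $g(W):=\mathbb E[\xi\mid W]$ satisfies
$$\mathbb E(\xi-g(W))^2\le9\varepsilon^2.\tag{9}$$

**c) Convexity.** Fix $y\in\mathbb R^k$, and put $h=\sum_ly_le^l$ and $w_i=\|h_i\|_\infty$. Then $|w|^2\le|y|^2/\beta$ and $\max_iw_i\to0$. Construct $\omega^y$ as follows: independently for each $i$, with probability $w_i$, replace $\omega_i$ by a fresh draw with density $1+h_i/w_i$ on $\Omega_i$. The law of $\omega^y$ has density $\Gamma=\prod_i(1+h_i(\omega_i))$ with respect to that of $\omega$. For every $t$,
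$$\mathbb E[S(t)(\omega^y)-S(t)(\omega)\mid\omega]=\langle t,h\rangle-S(wt)(\omega).\tag{10}$$

For $t=e^l$, the right side is $y_l+o_p(1)$, and the conditional variance of the difference is at most $4\max_iw_i/\beta$. Hence
$$W_n(\omega^y)=W_n(\omega)+y+o_p(1).\tag{11}$$

Let $\chi\ge0$ be continuous with compact support. We have $f(\omega^y)-f(\omega)\ge S(t)(\omega^y)-S(t)(\omega)$ for $t=\hat t(\omega)$. Also, eq.(2) gives $\mathbb E\max_{t\in T}|S(wt)|\le C\tau_n$. Thus eq.(10) implies
$$\mathbb E\big[\chi(W_n(\omega))\{f(\omega^y)-f(\omega)\}\big]\ge\mathbb E[\chi(W_n)\langle\hat t,h\rangle]-o(1).\tag{12}$$

Taylor expansion gives $\log\Gamma=y\cdot W_n-|y|^2/2+o_p(1)$, and $\mathbb E\Gamma^4\le e^{11|y|^2}$ for large $n$. By Hölder's inequality, $f(\omega^y)$ is bounded in $L^{3/2}$ and $f\Gamma$ is bounded in $L^{4/3}$. Using eq.(11) and uniform integrability, we obtain
$$\begin{aligned}\mathbb E[\chi(W_n(\omega))f(\omega^y)]&=\mathbb E[\chi(W_n-y)f\Gamma]+o(1)\\&\to\mathbb E\big[\chi(W-y)\,\xi\,e^{y\cdot W-|y|^2/2}\big]=\mathbb E[\chi(W)g(W+y)].\end{aligned}$$

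If we add eq.(12) for $y$ and for $-y$, the terms in $\langle\hat t,h\rangle$ cancel. Since $\langle\hat t,h\rangle$ is bounded in $L^2$, eq.(4) also bounds the right side of eq.(12) below by $-s|y|\,\mathbb E\chi(W)-o(1)$. As $\chi$ is arbitrary, for each $y$ and almost every $x$ we have
$$g(x+y)+g(x-y)\ge2g(x),\qquad g(x+y)-g(x)\ge-s|y|.$$
The mollifications of $g$ are therefore convex and $s$-Lipschitz, and so is a version of $g$. Since $\varepsilon$ is arbitrary, eq.(9) and Lemma 6 finish the proof. $\square$

The remaining lemmas concern the examples, in which $Q$ is uniform on $[0,1]$.

A *unit* has positive parameters $m\ge1$, $\alpha$, $\gamma$ and $\theta$, with $\gamma+4\theta\le1$. Its amplitude is $\varepsilon=e^{-\theta m}$. It consists of $d$ rows of $\lceil e^{\gamma m}\rceil$ cells, each of measure $\alpha^2me^{-(1-2\theta)m}$. Its total measure is at most $2d\alpha^2me^{-2\theta m}$.

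A *comb* consists of a set $\mathcal X_0$, countably many units $u$, and functions $q_u:\mathcal X_0\to(0,1)$. All cells are disjoint from each other and from $\mathcal X_0$, and $p_0=1/2$ off $\mathcal X_0$. Of any two functions $q_u$, we require that one lie pointwise between $p_0$ and the other. The class $\mathcal F$ consists of $p_0$ and all functions formed in the following way. Choose a unit $u$ and one cell from each of its rows, and set
$$p=\begin{cases}q_u&\text{on }\mathcal X_0,\\(1+\varepsilon_u)/2&\text{on the chosen cells},\\1/2&\text{elsewhere.}\end{cases}$$
Then
$$\Lambda_n=\max\Big\{0,\ \sup_u(B_u+G_u)\Big\},\tag{13}$$
where $B_u$ is the log likelihood ratio of $q_u$ on $\mathcal X_0$, and $G_u$ is the sum over the rows of the largest contribution of a cell.

**Lemma 8.** *A comb satisfies $\dim_{VC}\mathcal F\le d$.*

*Proof.* Let $\mathcal F(x,y)$ be the set of functions whose subgraph differs from that of $p_0$ at $(x,y)$. For $x\in\mathcal X_0$, these sets are nested, and each contains all or none of the functions of any given unit. For $x$ in a cell, $\mathcal F(x,y)$ is empty or consists of the functions that use this cell. For other $x$, it is empty.

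Group the cells by row number, and add $\mathcal X_0$ to the first group. Two points over the same group have nested or disjoint sets $\mathcal F(x,y)$, so they are not shattered. There are $d$ groups. $\square$

For a unit and a sample size $n$, put
$$\rho=(ne^{-m})^{1/2},\qquad g_u=dm\big(\rho\alpha\sqrt{2\gamma}-\rho^2\alpha^2/2\big).$$

**Lemma 9.** *(i) If a unit varies with $n$ so that $\alpha,\gamma,\theta,\rho$ stay in a compact subset of $(0,\infty)$, then $G_u=g_u+o_p(\sqrt{\log n})$.*

*(ii) Suppose that the units of a comb have a common $\theta$, and that their $\alpha$ and $\gamma$ lie in a compact subset of $(0,\infty)$. Suppose also that at most $x^4$ units have $m\le x$, for each $x$. Then there is $C$ such that, for every large fixed $R$, with probability tending to one,*
$$G_u\le g_u+d(\log n)^{1/4}\quad\text{whenever }1/R\le\rho\le R,$$
*and $G_u\le(C/R)\log n$ for all other units.*

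*Proof.* Consider a set on which $p_0=1/2$ and $p=(1+\varepsilon)/2$. If it contains $k$ observations, whose signs $2Y_i-1$ have sum $S$, it contributes
$$\tfrac k2\log(1-\varepsilon^2)+S\operatorname{artanh}\varepsilon.\tag{14}$$

(i) A cell has expected count $\rho^2\alpha^2m/\varepsilon^2$. By Chernoff's bound, all counts are within a factor $1\pm\sqrt\varepsilon$ of this value with probability tending to one. Given the $X_i$, the sums $S$ are independent. Cramér's theorem (Feller 1971, Section XVI.7) gives $\mathrm{Prob}(S>x\sqrt k)\sim1-\Phi(x)$ for $0\le x=o(k^{1/6})$. Thus the maxima of $S/\sqrt k$ and of $|S|/\sqrt k$ over a row are $\sqrt{2\gamma m}+o_p(1)$. Substitute this in eq.(14).

(ii) For $\lambda>0$, put $\varphi(\lambda)=\{(1+\varepsilon)^\lambda+(1-\varepsilon)^\lambda-2\}/(2\varepsilon^2)$. Markov's inequality and a union bound over the cells give
$$\mathrm{Prob}(G_u>dx)\le2d\exp\{\gamma m-\lambda x+\rho^2\alpha^2m\varphi(\lambda)\}.$$
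We have $\varphi(1/2)\le-1/8$, and $\varphi(\lambda)=\lambda(\lambda-1)/2+O(\varepsilon^2)$ for bounded $\lambda$. There are $O(\log^4n)$ units with $m\le\theta^{-1}\log n$, which we treat in three cases.

- If $1/R\le\rho\le R$, take $\lambda=\sqrt{2\gamma}/(\rho\alpha)$ and $x=g_u/d+(\log n)^{1/4}$. The exponent is $-\lambda(\log n)^{1/4}+o(1)$.
- If $\rho>R$, take $\lambda=1/2$ and $x=0$. For large $R$ the exponent is at most $-\alpha^2\rho^2m/16$, and $\rho^2m=nme^{-m}\ge\log n$.
- If $\rho<1/R$, take $\lambda=R$ and $x=C\log n/(dR)$. For large $n$ the exponent is at most $(1+\alpha^2)m-(C/d)\log n$. This is at most $-\log n$ for a suitable $C$ independent of $R$.

The sum of these probabilities tends to zero. The units with $m>\theta^{-1}\log n$ satisfy $G_u\le n\varepsilon\le1$. $\square$

For $0<c<d$, a unit *of size $c$* at sample size $n$ has $m=\log n$, $\gamma=c/d$, $\alpha=\sqrt{2\gamma}$ and $\theta=(1-\gamma)/4$. If $c$ stays in a compact subset of $(0,d)$, its measure tends to zero, and Lemma 9-(i) gives
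$$G_u=c\log n+o_p(\sqrt{\log n}).\tag{15}$$

An *array* assigns to every large $n$ a finite model of VC-dimension at most $d$, all of whose functions equal $1/2$ outside an interval of length $o(1)$.

**Lemma 10.** *Given countably many arrays, there is one model with $\dim_{VC}\mathcal F\le d$ that has the following property. For each array, the total variation distance between the laws of its LRTS and of $\Lambda_n$ tends to zero along a subsequence. The construction preserves $\delta$-boundedness and the property $p_0\equiv1/2$.*

*Proof.* List the arrays so that each occurs infinitely often, and put $n_0=1$. At stage $k$, choose a large $n_k>n_{k-1}$. Translate the model of the $k$th array for sample size $n_k$ to a new interval of length at most $2^{-k}/n_{k-1}$. Define $p_0$ by pasting the true regressors together, with value $1/2$ elsewhere. Extend each function by $p_0$ outside its own interval.

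No function differs from $p_0$ on two of the intervals. A shattered set therefore lies over one interval, and $\dim_{VC}\mathcal F\le d$.

By the law of large numbers, we can choose $n_k$ so that, with probability at least $1-1/k$, the finitely many functions of earlier stages all have $L_{n_k}\le0$. With probability at least $1-2^{-k}$, none of the first $n_k$ observations falls in a later interval. On these events, $\Lambda_{n_k}$ is the LRTS of stage $k$. $\square$

## 4 Proofs of the main theorems

Each of the three parts below proves one theorem. We use the fact that the limit points of a sequence form a closed set.

**I). Proof of Theorem 1.** Lemma 4 gives $\mathrm{Prob}(\Lambda_n>d\log(n+1)+x)\le e^{-x}$. Since $\Lambda_n\ge0$, this proves (i).

For (ii) and (iii), let $p_0\equiv1/2$, and put $\mathcal E_n=\frac n2\min\{X_i\mid Y_i=1\}$. This converges in law to $\mathcal E$.

For (ii), let $\mu$ have finitely many atoms $c_1<\dots<c_k$ in $(0,d)$, with rational positions and masses. Define $\lambda_u$ by $e^{-\lambda_u}=\mu([c_u,d])$. At sample size $n$, take a comb with units of sizes $c_1,\dots,c_k$ and with $\mathcal X_0=[0,2\lambda_k/n)$. Let $q_u=n^{-2d}$ on $[0,2\lambda_u/n)$, and $q_u=1/2$ on the rest of $\mathcal X_0$.

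There are $O_p(1)$ observations in $\mathcal X_0$. Thus $B_u=O_p(1)$ on the event $\lambda_u\le\mathcal E_n$, and $B_u\le-2d\log n+O_p(1)$ otherwise. By eqs.(13) and (15),
$$\Lambda_n/\log n=\max\{c_u\mid\lambda_u\le\mathcal E_n\}+o_p(1),$$
which converges in law to $\mu$. These $\mu$ form a countable dense set of laws on $[0,d]$, so Lemmas 8 and 10 prove (ii).

For (iii), take one unit for each $m=\sqrt k$, $k\ge k_0$, with $\gamma=c/d$, $\alpha=\sqrt{2\gamma}$ and $\theta=(1-\gamma)/4$. For large $k_0$, all cells fit in $(1/2,1]$. Let $\mathcal X_0=(0,1/2]$. Put $q_u(x)=x^{2d}$ for $x\le2e^{-m}$, and $q_u(x)=1/2$ otherwise. Here $g_u=cm(2\rho-\rho^2)$.

Given the $X_i$, the variables $e^{B_u}$ are values of one nonnegative martingale of mean one, obtained by reading the observations in increasing order of $X_i$. Hence $\sup_uB_u\le O_p(1)$. If $\rho^2<\mathcal E_n$, then $B_u\ge0$. If $\mathcal E_n\le\rho^2\le R^2$, then $B_u\le-2d\log n+O_p(1)$, uniformly in $u$.

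Apply Lemma 9-(ii) with arbitrarily large $R$ for the upper bound. Apply Lemma 9-(i) near arbitrarily fine finite grids of values of $\rho$ for the lower bound. The result is
$$\Lambda_n/\log n=\sup_{0<\rho<\sqrt{\mathcal E_n}}c(2\rho-\rho^2)+o_p(1),$$
which proves (iii).

**II). Proof of Theorem 2.** For each $n$, dominated convergence gives a finite subclass containing $p_0$ whose LRTS is within $1/n$ of $\Lambda_n$ in $L^2$. We work with these subclasses, and choose the maximizer $\hat p$ by a fixed rule. Lemma 5 gives the variance bound. Consequently, a limit law $\mu$ has mean zero. Lemma 4 gives $0\le c\le d$. It remains to prove eq.(1). Put $\sigma=\sqrt{\log n}$.

We first reduce to finite probability spaces. Fix an integer $M$. Let $\mathbf X=(X_{ia})_{i\le n,\,a\le M}$ be i.i.d. with law $Q$. Generate the sample by drawing independent uniform indices $a_i\in\{1,\dots,M\}$, setting $X_i=X_{ia_i}$, and then drawing $Y_i$. For a bounded function $U$ of the sample,
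$$\mathrm{Var}(\mathbb E[U\mid\mathbf X])\le\mathrm{Var}(U)/M.\tag{16}$$
Indeed, averaging over the $a_i$ multiplies the variance of the degree $j$ Hoeffding component of $\mathbb E[U\mid X_1,\dots,X_n]$ by $M^{-j}$.

Let $\mathrm{dist}$ be the $L^2(d\Phi)$ distance between distribution functions, which metrizes weak convergence. By eq.(16), the expected squared distance between the conditional law of $\xi_n$ given $\mathbf X$ and its unconditional law is at most $1/(4M)$.

Given $\mathbf X$, the variables $\omega_i=(a_i,Y_i)$ are independent, with point masses at least $\beta=\delta/M$. The variable $f=\xi_n$ has the form in Lemma 7, with
$$t_i(a,y)=\ell_p(X_{ia},y)/\sigma,\qquad\tau_n=\log(1/\delta)/\sigma.$$
Note that
$$|p(x)-p_0(x)|\le|\ell_p(x,y)|\le|p(x)-p_0(x)|/\delta.\tag{17}$$
The unselected $X_{ia}$ are independent of the sample. Lemma 5 and eq.(17) therefore give $\mathbb E\|\hat t\|^2\le C$.

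By Markov's inequality, we can fix for each $n$ a value of $\mathbf X$ with two properties. The conditional means of $\|\hat t\|^2$ and $\xi_n^2$ are bounded in $n$, and the conditional law of $\xi_n$ is within $M^{-1/2}$ of the unconditional law. We now work conditionally on these values.

We verify eq.(4) with $s^2=\kappa_\delta(d-c)$. Let $\|h\|=1$ and $w_i=\|h_i\|_\infty$, so that $|w|^2\le1/\beta$. Fix $K>0$, and write $t=t^{\rm in}+t^{\rm out}$, where $t^{\rm in}$ retains the entries for which
$$|p(X_{ia})-p_0(X_{ia})|\le K\sigma w_i.\tag{18}$$
By eq.(17), every nonzero entry of $t_i^{\rm out}$ exceeds $Kw_i$ in absolute value. Thus
$$|\langle t,h\rangle|\le\|t^{\rm in}\|+\|t\|^2/K.\tag{19}$$
Condition (18) does not involve $y$. The inequality $V\le\kappa_\delta D$ therefore gives
$$\|t^{\rm in}\|^2\le-\frac{\kappa_\delta}\sigma\sum_i\overline{t_i^{\rm in}}=\frac{\kappa_\delta}\sigma\Big\{S(t^{\rm in})+\sum_it_i^{\rm out}(\omega_i)-\sum_it_i(\omega_i)\Big\}.\tag{20}$$
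We bound the three terms in braces.

- Let $t'$ be obtained by projecting $p(X_{ia})$ onto the interval in eq.(18). Both $\{t'\}$ and $\{t'-t^{\rm in}\}$ are monotone images of $\mathcal F$ with envelope $Kw/\delta$. By eq.(2), $\max_t|S(t^{\rm in})|=O_p(1)$.
- The function $t^{\rm out}$ corresponds to replacing $p$ by $p_0$ wherever eq.(18) holds. This replacement is nondecreasing in the value of $p$. Lemma 4, applied given the $a_i$, yields $\max_t\sum_it_i^{\rm out}(\omega_i)\le d\sigma+o_p(\sigma)$.
- For the maximizer, $\sum_i\hat t_i(\omega_i)=\Lambda_n/\sigma=c\sigma+o_p(\sigma)$.

Hence $\|\hat t^{\rm in}\|^2\le\kappa_\delta(d-c)+o_p(1)$. Since $K$ is arbitrary and $\|\hat t\|^2=O_p(1)$, eq.(19) proves eq.(4).

The conditional laws are tight. By Lemma 7, along a further subsequence they converge to some $\mu_M\in\mathcal C(s)$, and $\mathrm{dist}(\mu_M,\mu)\le M^{-1/2}$. Letting $M\to\infty$ and using Lemma 6, we obtain eq.(1).

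**III). Proof of Theorem 3.** Suppose that $(\Lambda_n-c\log n)/\sqrt{\log n}$ converges in law along a subsequence in a $\delta$-bounded model of finite VC-dimension. By Theorem 2 its variance is bounded, so its mean converges to the mean of the limit. We may therefore center at $c\log n$ in the constructions.

For (i), let $\mu$ be the law of $\psi(Z)$, and write $\psi(z)=\sup_{j\ge1}(s_jz+b_j)$ with $0\le s_j\le s$. Let $p_0\equiv1/2$ and $\mathcal X_0=[0,1/2]$. For each $m=\sqrt k$, $k\ge k_0$, and each $j\le k$ with $|b_j|\le m^{1/4}$, define a unit by
$$d\alpha^2=2s^2-s_j^2,\qquad d\alpha\sqrt{2\gamma}=2s^2+\frac{b_j}{\sqrt m},\qquad q_u=\frac{1+s_j\sqrt{2m}\,e^{-m/2}}2.$$
As $m\to\infty$, we have $s^2/d-o(1)\le\gamma\le2s^2/d+o(1)$, uniformly in $j$. Since $2s^2<d$, a common $\theta$ can be chosen if $k_0$ is large. Enlarging $k_0$ makes all cells fit in $(1/2,1]$ and makes the comb $\delta$-bounded. Lemmas 8 and 9 apply.

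Let $Z_n$ be the sum of the signs $2Y_i-1$ in $\mathcal X_0$, divided by the square root of their number. It converges in law to $Z$. The Kullback–Leibler divergence is at most the chi-square divergence, so $B_u\le Z_n^2$ for all $u$. For large $R$, the units with $\rho\notin[1/R,R]$ thus contribute at most $\frac12s^2\log n$, with probability tending to one.

Uniformly over the other units, $m=\log n+O(1)$, and eq.(14) gives
$$B_u+g_u=s^2m\{1-(\rho-1)^2\}+\rho\sqrt m\,(s_jZ_n+b_j)+o_p(1).\tag{21}$$
Bounding $s_jZ_n+b_j$ by $\psi(Z_n)$ and maximizing over $\rho$ shows that this is at most
$$s^2m+\sqrt m\,\psi(Z_n)+\psi(Z_n)^2/(4s^2)+o_p(1).$$
Lemma 9-(ii) turns this into an upper bound for $\Lambda_n$.

For the lower bound, fix $j$ and take the value of $m$ nearest to $\log n$. Then $\rho=1+O(1/\log n)$, and eq.(21) and Lemma 9-(i) apply to this unit. Finite maxima of the lines $s_jz+b_j$ converge to $\psi$ uniformly on compact sets. The two bounds together give
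$$\Lambda_n=s^2\log n+\sqrt{\log n}\,\psi(Z_n)+o_p(\sqrt{\log n}),$$
which proves (i).

For (ii), we use two countable families of arrays. Both are $\delta$-bounded for large $n$.

First, let $\psi(z)=\max_{u\le k}(s_uz+b_u)$. Here $c>0$, $s_u\ge0$ and $b_u$ are rational, with $c+s_u^2/2<d$. Take $p_0\equiv1/2$, $Q(\mathcal X_0)=n^{-1/2}$ and $q_u=(1+s_un^{-1/4}\sqrt{\log n})/2$. Let unit $u$ have size $c+s_u^2/2+b_u/\sqrt{\log n}$. With $Z_n$ defined as above, eq.(14) gives
$$B_u=s_u\sqrt{\log n}\,Z_n-\tfrac12s_u^2\log n+o_p(1).$$
By eqs.(13) and (15), $(\Lambda_n-c\log n)/\sqrt{\log n}$ converges in law to $\psi(Z)$.

Second, take rational $a\ne b$ in $[\delta,1-\delta]$ and rational $c,\lambda>0$ with $c+\lambda D(a,b)<d$. Let $Q(\mathcal X_0)=\lambda(\log n)/n$, and put $p_0=a$ on $\mathcal X_0$. Use a single unit, of size $c+\lambda D(a,b)$, with $q_u=b$. The variable $B_u$ is a sum of bounded i.i.d. terms, with mean $-\lambda D(a,b)\log n$ and variance $(1+o(1))\lambda V(a,b)\log n$. By the central limit theorem and eq.(15), $(\Lambda_n-c\log n)/\sqrt{\log n}$ converges in law to $N(0,\lambda V(a,b))$.

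Combine all these arrays by Lemma 10. After centering, the pairs from the first family are dense in the first set of pairs in (ii). By the definition of $\kappa_\delta$, the pairs from the second family are dense in the second set. The set of limit pairs is closed, and the proof is complete. $\square$
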